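# A Short Convergence Proof for the Inference of k-Piecewise Testable Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ruiz and García's algorithm *k*-PWTI builds a deterministic automaton from positive examples. We give a short, self-contained proof of their theorem that it identifies the *k*-piecewise testable languages in the limit. The proof uses one invariant and needs neither a characteristic sample nor a description of the intermediate hypotheses. We also prove the PAC guarantee and the linear time bound, and we correct the characteristic sample given in the original proof.

## 1 Introduction

Positive examples do not suffice to identify every regular language in the limit [4], so inference from such data has to work with smaller families. One of them is the family of *k*-piecewise testable languages (*k*-PWT), introduced by Simon [10]. In these languages, membership depends only on which subwords of length at most *k* occur in a word.

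Ruiz and García [9] proposed an algorithm for this family, called *k*-PWTI, and their main theorem states that it identifies the family in the limit. Their proof gives a formula for the language of each hypothesis and appeals to a finite ordered set of equivalence classes. It then builds a characteristic sample, using a procedure that searches for a shortest word in a class. That sample is in general insufficient (Section 5.1).

String extension learning [5], [6] gives a very short proof for a different learner, which conjectures the union of the equivalence classes seen so far. It does not apply directly to *k*-PWTI, whose hypotheses need not be unions of classes (Section 4.1). One would first have to determine which languages the algorithm produces. García and Ruiz returned to the subject in [3]. We have not been able to consult that article, and our comparisons refer to [9].

In this work we prove the theorem for *k*-PWTI itself, for every alphabet and every *k* ≥ 1. We give each state a word as its name and check one condition on transitions. This condition shows both that the automaton stops growing and that it never accepts a word outside the target. The formula, the characteristic sample and the shortest-word procedure all become unnecessary, and no external result is used.

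The idea that finiteness comes from ascending chains of subword sets is already in [9]. Learning by adding pieces of a fixed finite automaton appears in Heinz and Rogers [7]. The words that serve as our states, whose prefixes have strictly increasing subword sets, go back to Brzozowski and Fich [2] and are also studied in [8].

## 2 Definitions and notation

Fix a finite alphabet $\Sigma$ and an integer $k\ge 1$. We write $\lambda$ for the empty word, $|x|$ for the length of $x$, and $N$ for the number of words of length at most $k$. A *subword* of $x$ is obtained by deleting zero or more symbols of $x$.

A DFA $A=(Q,\Sigma,\delta,q_0,F)$ may have undefined transitions. A word $x$ *leads to* $q$ if $\delta(q_0,x)$ is defined and equals $q$. The language $L(A)$ consists of the words that lead to a state in $F$.

A *positive presentation* of $L$ lists exactly the words of $L$, in any order and possibly with repetitions. An algorithm *identifies a class in the limit* if, on every positive presentation of every $L$ in the class, its output is eventually a fixed DFA accepting $L$.

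An algorithm *PAC-learns* a class if, for all $0<\epsilon,\eta<1$, there is a sample size $t$ with the following property. For every $L$ in the class and every distribution $D$ on $\Sigma^*$, if $t$ words are drawn independently from $D$ and the algorithm receives those in $L$, then with probability at least $1-\eta$ its output $A$ satisfies $D(L\oplus L(A))\le\epsilon$. Here $\oplus$ denotes symmetric difference.

## 3 k-Piecewise Testable Languages

Let $\mathrm{sub}(x)$ be the set of subwords of $x$ of length at most $k$, and write $x\equiv y$ when $\mathrm{sub}(x)=\mathrm{sub}(y)$. A language is *k-piecewise testable* if it is a union of classes of $\equiv$.

The set $S(x,k)$ used in [9] consists of the longest words in $\mathrm{sub}(x)$, and $\mathrm{sub}(x)$ consists of the subwords of those words. The two sets therefore define the same equivalence.

For $a\in\Sigma$, a subword of $xa$ either omits the last symbol or uses it, so

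$$\mathrm{sub}(xa)=\mathrm{sub}(x)\cup\{va : v\in\mathrm{sub}(x),\ |v|<k\}. \tag{1}$$

This gives the only two facts about $\equiv$ that we need.

**Properties:**

1. If $x\equiv y$, then $xa\equiv ya$.
2. If $xa\not\equiv x$, then $|\mathrm{sub}(xa)|>|\mathrm{sub}(x)|$.

## 4 Learning Algorithm

The algorithm reads each example through the current automaton. When a transition is missing, it creates a new state. That state receives a loop on every symbol that would add no subword to the prefix just read.

```
Input:  k ≥ 1 and a sequence of words over Σ
Output: DFA A = (Q, Σ, δ, λ, F)
Method:
1. Q = {λ};  δ = ∅;  F = ∅
2. For each input word a_1...a_n do
3.    q = λ
4.    For i = 1 to n do
5.       If δ(q, a_i) is undefined then
6.          p = q a_i;  Q = Q ∪ {p};  δ(q, a_i) = p
7.          For each b ∈ Σ with a_1...a_i b ≡ a_1...a_i do δ(p, b) = p
8.       q = δ(q, a_i)
9.    F = F ∪ {q}
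```

**Fig. 1.** Algorithm *k*-PWTI.

This is the algorithm in Figure 1 of [9]. In that figure we read $q_j$ in lines 16 and 31 as the current state. We read line 24 as testing $S(a_1\dots a_ia,k)=S(a_1\dots a_i,k)$ for every symbol $a$, as the example and proof there require. We have made two changes of presentation.

1. States are named by words instead of numbers. The name $qa$ is introduced only at the moment when $\delta(q,a)$ becomes defined, so it is always new.
2. The two *While* loops of [9] are written as one. The first follows transitions until one is missing. Every state visited after that is new and has only loops, so the second loop's test amounts to our line 5.

### 4.1 Example of run

Let $k=2$ and $\Sigma=\{a,b\}$. The example $aba$ creates the states $a$, $ab$ and $aba$. The last one is final and has a loop on $a$. The automaton accepts $aba^+$. This language is not 2-piecewise testable, since it omits $aaba\equiv aba$.

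A second example $aaba$ creates the states $aa$, $aab$ and $aaba$, with loops on $a$ at $aa$ and $aaba$. The automaton now accepts $a^+ba^+$, the whole class of $aba$.

## 5 Convergence and time complexity

### 5.1 Convergence of the algorithm

**Theorem 1.** *On every positive presentation of a k-piecewise testable language $L$, the output of k-PWTI is eventually a fixed DFA that accepts $L$.*

*Proof:* Regard lines 6 and 7 as one step. We claim that, throughout the run, every state $q$ and symbol $a$ satisfy

$$\delta(q,a)=\begin{cases} q & \text{if } qa\equiv q,\\ qa \text{ or undefined} & \text{if } qa\not\equiv q.\end{cases} \tag{I}$$

Whenever (I) holds, each defined $\delta(q,a)$ is equivalent to $qa$. By Property 1 and induction on length, *a word is then equivalent to the state it leads to*.

Initially (I) holds because $a\not\equiv\lambda$. Suppose it holds just before $p=qa_i$ is created. Since $\delta(q,a_i)$ is undefined, $qa_i\not\equiv q$, so the transition added in line 6 satisfies (I). Since $a_1\dots a_{i-1}$ leads to $q$, we have $a_1\dots a_i\equiv p$, so line 7 puts a loop on $b$ exactly when $pb\equiv p$. This proves the claim.

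As just seen, a state $qa$ is created only when $qa\not\equiv q$. By Property 2 and induction, every state $q$ satisfies $|q|<|\mathrm{sub}(q)|\le N$. There are thus finitely many possible states. The algorithm only adds to $Q$, $\delta$ and $F$, so its output is eventually a fixed automaton $A$.

Every word of $L$ is presented at some time and is accepted from then on, so $L\subseteq L(A)$. Conversely, by line 9, an accepted word leads to the same state as some example. It is therefore equivalent to that example and belongs to $L$. ∎

The PAC guarantee follows by the standard counting argument [1], applied to the possible outputs of the algorithm.

**Theorem 2.** *The algorithm k-PWTI PAC-learns the k-piecewise testable languages.*

*Proof:* All states are words shorter than $N$, so the number $h$ of possible outputs is finite and depends only on $k$ and $\Sigma$. By the last paragraph of the preceding proof, which applies at every stage, the output $A$ accepts all the examples and only words of $L$. Hence no drawn word lies in $L\oplus L(A)$.

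For a fixed automaton $B$ with $D(L\oplus L(B))>\epsilon$, the probability that all $t$ draws avoid $L\oplus L(B)$ is at most $e^{-\epsilon t}$. The probability of failure is therefore at most $he^{-\epsilon t}$, which is at most $\eta$ when $t\ge\epsilon^{-1}\ln(h/\eta)$. ∎

Neither theorem needs a characteristic sample, but the invariant also shows which samples suffice. Define $r(\lambda)=\lambda$, and put $r(xa)=r(x)$ if $xa\equiv x$ and $r(xa)=r(x)a$ otherwise. Thus $r$ deletes each symbol that adds no new subword (compare [2], [8]).

**Corollary.** *The output $A$ on a finite sample $S$ depends only on the set $r(S)$, and $L(A)=\{x: r(x)\in r(S)\}$. If $S\subseteq L$ and $L$ is k-piecewise testable, then $L(A)=L$ if and only if $r(S)=r(L)$.*

*Proof:* By (I) and induction on length, a word $x$ can lead only to $r(x)$. Hence $F=r(S)$, and $Q$ consists of $\lambda$ and the prefixes of the words in $r(S)$. The transitions are the loops prescribed by (I) and all edges $q\to qa$ between these states. So $r(S)$ determines $A$.

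If $r(x)\in r(S)$, then $r(w)$ is a state for every prefix $w$ of $x$, so all the transitions needed to read $x$ are present. This gives the formula for $L(A)$. The last assertion follows from this formula and the inclusion $L(A)\subseteq L$. ∎

In particular, the output does not depend on the order in which the words of a sample are processed.

*Remark.* The characteristic sample proposed in [9] for an equivalence class consists of its words of length $l+k-1$, where $l$ is the least length in the class. This can fail even if all shorter words of the class are included.

Take $k=2$, $\Sigma=\{a,b,c\}$ and the class of $abcabc$, whose words contain all nine subwords of length 2. Each symbol must occur twice, so $l=6$ and $l+k-1=7$. The class also contains $z=aababcabc$, a word of the extremal kind studied in [8]. Its successive symbols add the new subwords

$$a,\ aa,\ b,\ ba,\ bb,\ c,\ ca,\ cb,\ cc,$$

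so $r(z)=z$ has length 9. Since $|r(x)|\le|x|$, no sample of words of length at most 7 makes the algorithm accept $z$.

### 5.2 Time complexity

Store each state as a record with $|\Sigma|$ pointers, since its name is needed only in the proofs. Store $\mathrm{sub}(a_1\dots a_i)$ as a table of $N$ bits, reset for each example. By (1), the table can be updated in $O(N)$ operations per symbol, by scanning the words $v$ in order of decreasing length.

A symbol $b$ passes the test of line 7 exactly when $vb$ is marked for every marked $v$ with $|v|<k$. There are at most $N-1$ pairs $(v,b)$ to examine, so the whole line also costs $O(N)$.

A set of words of total length $n$ is therefore processed in $O(N(n+1))$ operations, which is linear in $n$ for fixed $k$ and $\Sigma$. For $|\Sigma|\ge2$ we have $N<2|\Sigma|^k$, so this is within the bound $O(k^3|\Sigma|^k\,n\log|\Sigma|)$ of [9].
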